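# A HANSON–WRIGHT INEQUALITY AND SHARP SMOOTHNESS THRESHOLDS FOR NON-LIPSCHITZ NEURAL ACTIVATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The concentration of measure approach to neural networks requires Lipschitz activation functions. This article determines how much regularity is actually needed, for a layer with Gaussian input and deterministic weights of bounded norm. Lipschitz observations of the output have dimension-free variance if and only if the activation has one derivative in $L^2$, uniformly locally. For quadratic forms, which govern the sample covariance matrix, the threshold is half a derivative, and we find the exact loss below it. The sign function and the quantizers lie on this second threshold. We prove that they satisfy the dimension-free Hanson–Wright inequality, although their outputs need not even be convexly concentrated. The same inequality holds for every bounded measurable activation when no two neurons are nearly collinear. Deterministic equivalents and an optimal local law for binary features follow.

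***Index Terms*—** Neural networks, Hanson–Wright inequality, quantization, random matrix theory.

## 1. INTRODUCTION

Much of the random matrix analysis of neural networks relies on a mechanism put forward by Louart and Couillet [1], following [2]. If $s\in\mathbb R^q$ is Gaussian, $W\in\mathbb R^{p\times q}$ has bounded norm and $\sigma$ is Lipschitz, then the feature vector $\sigma(Ws)$ is concentrated. Its linear and quadratic forms then fluctuate like those of a Gaussian vector, and deterministic equivalents follow. The Lipschitz condition, however, excludes the sign function, thresholded units and all quantizers. It is natural to ask *how regular $\sigma$ must be for each of these conclusions to hold, whatever the weights*.

Quadratic forms are the decisive case. Their concentration gives the limiting spectrum [3]. When it holds at the Hanson–Wright scale, it also gives optimal local laws [4, 5]. The Hanson–Wright inequality is known for independent entries [6] and for convexly concentrated vectors [7], and the latter result is how Lipschitz features are handled in [5].

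For discontinuous $\sigma$, Barber and Kolar [8] and Zou and Vershynin [9] bound linear forms in terms of the condition number of the covariance of $Ws$. This number is infinite as soon as $p>q$. The Gaussian Hölder inequality of Chen, Dafnis and Paouris [10] removes the need for invertibility, but it only controls sums of functions of one neuron. We know of no earlier dimension-free bound on general quadratic forms of $\operatorname{sign}(Ws)$ that allows a singular covariance.

In this article, we show that linear, quadratic and Lipschitz observations require respectively *zero, one half and one* derivative of $\sigma$ in $L^2$. The first threshold follows from [10], and the other two are established here. Our core result is a Hanson–Wright inequality that allows jumps and singular covariances. It cannot be derived from [7], because a convex $1$-Lipschitz function of $\operatorname{sign}(Ws)$ may fluctuate at scale $p^{1/4}$. The proof instead uses the entropy-minimizing drift of Föllmer [11], in the spirit of Lehec's proofs of Gaussian functional inequalities [12].

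**Notation.** The letters $C,c>0$ denote absolute constants that may change from line to line. The norm $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\operatorname{sd}$ is the standard deviation. The variable $g$ is standard normal, and $P_\tau f(y)\equiv\mathbb Ef(y+\sqrt\tau g)$.

## 2. SYSTEM SETTING

### 2.1. Basic notions of smoothness and entropy

We first specify how activations are measured.

**Definition 1** (Admissible functions). *A function $f:\mathbb R\to\mathbb R$ is admissible if it is the sum of a $1$-Lipschitz function and a Borel function bounded by $1$ in absolute value. With $I$ ranging over intervals of length one, $V(f)$ is the supremum of the total variation of $f$ on $I$, and*
$$\omega_f(h)^2\equiv\sup_I\ \sup_{0\le\tau\le h}\int_I|f(y+\tau)-f(y)|^2dy .$$

The modulus $\omega_f$ is nondecreasing and subadditive. We say that $f$ has $\alpha$ derivatives when $\omega_f(h)=O(h^\alpha)$ as $h\to0$. Thus ReLU has one derivative, and the sign function has one half.

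**Property 1** (Local averages). *Let $f$ be admissible, $0<h\le1$, $v(y)=\frac1h\int_0^hf(y+\tau)d\tau$ and $u=f-v$. Then $|u|\le3$, $|v'|\le3/h$ and, on every unit interval $I$,*
$$\int_Iu^2\le\omega_f(h)^2,\qquad\int_I(v')^2\le h^{-2}\omega_f(h)^2 .$$

This follows from Jensen's inequality and $v'=(f(\cdot+h)-f)/h$. Next, if $\mu\ge0$ has integral at most $V$ on every unit interval, summing the maxima of the Gaussian density over consecutive unit intervals gives
$$P_\tau\mu\le3V/\sqrt\tau,\qquad0<\tau\le2. \tag{1}$$

Let $\mathcal H(\nu)$ be the relative entropy of a law $\nu$ on $\mathbb R^q$ with respect to $\mathcal N(0,I_q)$. We use the following known representation.

**Theorem 1** ([11, 12]). *(i) If $\mathcal H(\nu)<\infty$, some filtered probability space carries a Brownian motion $B$ and an adapted process $\theta$ such that $B_1+\int_0^1\theta\,dt$ has law $\nu$ and $\mathbb E\int_0^1\|\theta\|^2dt=2\mathcal H(\nu)$.*

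*(ii) For a real Brownian motion $\beta$ and an adapted process $\vartheta$ on any filtered space, the law of the path $Y_t=\beta_t+\int_0^t\vartheta$ has relative entropy at most $\frac12\mathbb E\int_0^1\vartheta^2dt$ with respect to the Wiener measure.*

**Definition 2** (Potential). *For a Borel function $G\ge0$ on $[0,1)\times\mathbb R$, let*
$$[G]\equiv\sup_{t,y}\int_t^1P_{\tau-t}G(\tau,\cdot)(y)\,d\tau .$$

**Lemma 1.** *(i) With $Y$ as in Theorem 1(ii),*
$$\mathbb E\int_0^1G(t,Y_t)dt\le[G]\Big(2+\mathbb E\int_0^1\vartheta^2dt\Big).$$

*(ii) For $\mu$ as in (1), the function $G=V(1-t)^{-1/2}P_{2(1-t)}\mu$ satisfies $[G]\le6V^2$.*

*(iii) Let $u$ be smooth with bounded derivatives and $|u|\le1$. Let $c_k(t,y)$ be the $k$-th orthonormal Hermite coefficient of $g\mapsto u(y+\sqrt{1-t}\,g)$. Then $[kc_k^2/(1-t)]\le1$ for all $k\ge1$.*

*Proof.* For (i) we use Khas'minskii's argument [13]. By the Markov property, $J=\int_0^1G(t,\beta_t)dt$ satisfies $\mathbb EJ^k\le k![G]^k$, so $\mathbb Ee^{J/(2[G])}\le2$. The entropy inequality and Theorem 1(ii) then bound the left-hand side by $2[G](\log2+\frac12\mathbb E\int\vartheta^2)$.

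For (ii), inequality (1) gives $P_{\tau-t}P_{2(1-\tau)}\mu\le3V/\sqrt{1-t}$, and $\int_t^1(1-\tau)^{-1/2}d\tau=2\sqrt{1-t}$.

For (iii), we have $c_k=(1-t)^{k/2}P_{1-t}u^{(k)}/\sqrt{k!}$, whence
$$(\partial_t+\tfrac12\partial_y^2)c_k^2=\frac{(k+1)c_{k+1}^2-kc_k^2}{1-t}.$$
The same operator therefore maps $\sum_{j<k}c_j^2$ to $kc_k^2/(1-t)$. This sum takes values in $[0,1]$, so Itô's formula gives the claim. □

### 2.2. Setting

Let $w_1,\dots,w_p\in\mathbb R^q$ be unit vectors, with $\rho_{ij}=w_i^{\mathsf T}w_j$. Our only standing assumption on them is
$$\|R\|\le\lambda,\qquad R\equiv(\rho_{ij})_{i,j\le p}.$$
In particular $\lambda\ge1$, and $R$ may be singular. For $s\sim\mathcal N(0,I_q)$ and admissible $f_1,\dots,f_p$, define
$$Z_i=w_i^{\mathsf T}s,\qquad x=\big(f_i(Z_i)-\mathbb Ef_i(Z_i)\big)_{i\le p},\qquad\Sigma=\mathbb Exx^{\mathsf T},\qquad\omega=\max_i\omega_{f_i}.$$

This covers the centered features $\sigma(Ws)$ of [1], with $\|W\|\le1$ and Gaussian data of any mean and of covariance at most $I_q$, provided the pre-activations have standard deviations $r_i\ge r_0>0$. One takes $f_i=\sigma(b_i+r_i\,\cdot)$, where $b_i$ is the mean of the pre-activation, and $\lambda=r_0^{-2}$. Then $V(f_i)\le V(\sigma)$ and $\omega\le r_0^{-1/2}\omega_\sigma$. Some condition on the $r_i$ is unavoidable, since the sign function does not see the scale of $W$.

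## 3. MAIN RESULTS

### 3.1. Quadratic forms

**Theorem 2.** *Let $\kappa$ be any one of the following quantities:*

*(a) $\kappa=1+\max_iV(f_i)$;*

*(b) $\kappa=\delta^{-1/2}$, where $\delta\in(0,1]$ and $|\rho_{ij}|\le1-\delta$ for all $i\ne j$;*

*(c) $\kappa=1+\sum_{l=0}^L2^l\omega(2^{-l})^2$, where $L=\lfloor\log_2\sqrt p\rfloor$.*

*Then, for all $A\in\mathbb R^{p\times p}$ and $H>0$,*
$$\mathbb P\Big(|x^{\mathsf T}Ax-\operatorname{tr}A\Sigma|>C\kappa\big(\lambda\|A\|_F\sqrt H+\lambda^{3/2}\|A\|H\big)\Big)\le2e^{-H}.$$

Case (a) covers signs and quantizers with no further condition on the weights. Case (b) asks no regularity of the activations. It only constrains pairs of neurons, so triples may be exactly linearly dependent.

*Proof.* We may assume that $A$ is symmetric and nonzero, and that $H\ge1/2$. Convolving the $f_i$ with a smooth compactly supported probability density preserves admissibility and increases neither $V$ nor $\omega$. The resulting vectors converge to $x$ in $L^2$. We may therefore assume that both parts of each $f_i$ are smooth with bounded derivatives. We may also assume that $\mathbb Ef_i(Z_i)=0$.

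Put $\Delta\equiv\lambda\|A\|_F\sqrt H+\lambda^{3/2}\|A\|H$, and write $\mathbb E_\nu$ for the expectation when $s$ has law $\nu$. It suffices to prove
$$\mathcal H(\nu)\le H\ \Longrightarrow\ |\mathbb E_\nu x^{\mathsf T}Ax-\operatorname{tr}A\Sigma|\le C\kappa\Delta. \tag{2}$$
Indeed, if either one-sided deviation had probability above $e^{-H}$, conditioning $s$ on it would contradict (2).

Take $B,\theta$ from Theorem 1(i), and also write $\mathbb E_\nu$ for the expectation on their space. Let
$$\beta_i=w_i^{\mathsf T}B,\qquad\theta_i=w_i^{\mathsf T}\theta,\qquad Z_i(t)=\beta_i(t)+\int_0^t\theta_i,\qquad e_i=\mathbb E_\nu\int_0^1\theta_i^2dt .$$
Then $\sum_ie_i\le2\lambda\mathcal H(\nu)$. With $a_i(t)=P_{1-t}f_i'(Z_i(t))$, Itô's formula gives
$$x=M+D,\qquad M_i=\int_0^1a_i\,d\beta_i,\qquad D_i=\int_0^1a_i\theta_i\,dt .$$

*Step 1: the drift $D$ is small, however rough the $f_i$.* We claim that
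$$\mathbb E_\nu D_i^2\le225e_i,\quad\text{hence}\quad\mathbb E_\nu\|D\|^2\le\Lambda\mathcal H(\nu),\qquad\Lambda\equiv450\lambda. \tag{3}$$
This is a relative of Fefferman's inequality for BMO martingales (see [14]), which we need here under the drifted law.

The variable $D_i$ is linear in $f_i$, and the Lipschitz part contributes at most $\sqrt{e_i}$ to its $L^2$ norm. So drop the index $i$ and suppose $|f|\le1$. Let
$$\xi_t=P_{1-t}f(Z(t))\in[-1,1],\qquad D_t=\int_0^ta\theta,\qquad T=1\wedge\inf\{t:|D_t|=1\}.$$
Since $d\xi=a\,d\beta+a\theta\,dt$, the drift of $D^2(2-\xi^2)$ before time $T$ is
$$2D(2-\xi^2)a\theta-2\xi D^2a\theta-D^2a^2\le6|Da||\theta|-(Da)^2\le9\theta^2 .$$
Therefore $\mathbb P_\nu(T<1)\le\mathbb E_\nu D_T^2\le9e$.

The drift of $\xi^2$ is $a^2+2\xi a\theta\ge\frac12a^2-2\theta^2$, so
$$\mathbb E_\nu\int_T^1a^2dt\le2\mathbb P_\nu(T<1)+4e\le22e .$$
Now $D_1=D_T+(\xi_1-\xi_T)-\int_T^1a\,d\beta$ has $L^2$ norm at most $(3+6+\sqrt{22})\sqrt e\le14\sqrt e$. This proves (3).

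*Step 2: reduction to a covariance term.* Since $\mathbb E_\nu M=0$, applying (3) to the Gaussian law tilted by $e^{\zeta^{\mathsf T}x}$ gives
$$\log\mathbb Ee^{\zeta^{\mathsf T}x}\le\sup_{y\ge0}\big(\|\zeta\|\sqrt{\Lambda y}-y\big)=\Lambda\|\zeta\|^2/4,\qquad\zeta\in\mathbb R^p. \tag{4}$$
We linearize as in [15]. For an independent $N\sim\mathcal N(0,I_p)$ and $\tau=(2\Lambda\|A\|^2)^{-1}$,
$$\mathbb Ee^{\tau\|Ax\|^2}=\mathbb Ee^{\sqrt{2\tau}N^{\mathsf T}Ax}\le\mathbb Ee^{\tau\Lambda\|AN\|^2/2}\le e^{\tau\Lambda\|A\|_F^2}.$$
For $\nu$ as in (2), the entropy inequality then yields
$$\mathbb E_\nu\|Ax\|^2\le\Lambda\big(\|A\|_F^2+2\|A\|^2H\big).$$

Write $r=\sqrt{1-t}$, and let $g,g'$ be standard normal variables with correlation $\rho_{ij}$. For two functions $u,\tilde u$, define the process
$$\gamma_{ij}[u,\tilde u](t)\equiv\operatorname{Cov}\big(u'(y+rg),\tilde u(y'+rg')\big)\Big|_{y=Z_i(t),\ y'=Z_j(t)} .$$
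Let $\Sigma_{ij}(t)$ be $\operatorname{Cov}(f_i(y+rg),f_j(y'+rg'))$, evaluated at the same point. This process goes from $\Sigma_{ij}$ at $t=0$ to $0$ at $t=1$. The expectation of the product and the two separate expectations solve backward heat equations, so
$$d\Sigma_{ij}(t)=-\rho_{ij}a_ia_j\,dt+\gamma_{ij}[f_i,f_j]\,dZ_i+\gamma_{ji}[f_j,f_i]\,dZ_j .$$
All integrands are bounded, and $\mathbb E_\nu M_iM_j=\rho_{ij}\mathbb E_\nu\int a_ia_j\,dt$. It follows that
$$\mathbb E_\nu M^{\mathsf T}AM=\operatorname{tr}A\Sigma+\mathcal R(A,f),\qquad\mathcal R(A,f)\equiv2\sum_{i,j}A_{ij}\,\mathbb E_\nu\int_0^1\gamma_{ij}[f_i,f_j]\,\theta_i\,dt .$$
Finally, $x^{\mathsf T}Ax=M^{\mathsf T}AM+2D^{\mathsf T}Ax-D^{\mathsf T}AD$. By (3) and Cauchy–Schwarz,
$$|\mathbb E_\nu x^{\mathsf T}Ax-\operatorname{tr}A\Sigma-\mathcal R(A,f)|\le C\lambda\big(\|A\|_F\sqrt H+\|A\|H\big). \tag{5}$$
It remains to show that $|\mathcal R(A,f)|\le C\kappa\Delta$.

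*Step 3: a criterion.* Call a family of processes $(\gamma_{ij})$ *$K$-controlled* if
$$\gamma_{ij}(t)^2\le\rho_{ij}^2\,G_i(t,Z_i(t))\quad\text{with}\quad[G_i]\le K^2 .$$
Let $A_i$ be the $i$-th row of $A$. Since $\sum_j\rho_{ij}^2=(R^2)_{ii}\le\lambda$,
$$\sum_j|A_{ij}\rho_{ij}|\le\sqrt\lambda\,\|A_i\|. \tag{6}$$
By (6), Cauchy–Schwarz and Lemma 1(i), a $K$-controlled family contributes to $\mathcal R$ at most
$$2K\sqrt\lambda\sum_i\|A_i\|\sqrt{e_i(2+e_i)}\le4K\Delta. \tag{7}$$

To verify the criterion, let $c_k$ and $\tilde c_k$ be the Hermite coefficients of $u(y+rg)$ and $\tilde u(y'+rg')$. Then
$$\gamma_{ij}[u,\tilde u]=\frac1r\sum_{k\ge1}\rho_{ij}^k\sqrt{k+1}\,c_{k+1}\tilde c_k. \tag{8}$$
Write $P=P_{r^2}$. Since $\sum_kkc_k^2=r^2P(u'^2)(y)$ and $k+1\le2k$ for $k\ge1$,
$$|\gamma_{ij}[u,\tilde u]|\le\sqrt2\,|\rho_{ij}|\min\Big\{\sqrt{P(u'^2)(y)}\,\operatorname{sd}\tilde u(y'+rg),\ \sqrt{P(\tilde u'^2)(y')}\,\operatorname{sd}u(y+rg)\Big\}. \tag{9}$$
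For admissible $f$ we have $\operatorname{sd}f(y+rg)\le2$. Hence every term of $\gamma_{ij}[f_i,f_j]$ involving a Lipschitz part is $C$-controlled. In cases (a) and (b), we need only consider the bounded parts $u_i$ of the $f_i$.

*Step 4: case (a).* Given $g$, the law of $g'$ is $\mathcal N(\rho_{ij}g,1-\rho_{ij}^2)$. It differs from $\mathcal N(0,1)$ by at most $4|\rho_{ij}|(1+|g|)$ in total variation norm. This is trivial for $|\rho_{ij}|\ge1/2$ and follows from Pinsker's inequality otherwise. As $|u_j|\le1$,
$$|\gamma_{ij}[u_i,u_j]|\le4|\rho_{ij}|\,\mathbb E\big[|u_i'(y+rg)|(1+|g|)\big]\le C|\rho_{ij}|\,P_{2r^2}|u_i'|(y).$$
The function $|u_i'|$ has integral at most $\kappa$ on unit intervals. Square the last display and bound one factor by (1). Lemma 1(ii) then shows that the family is $C\kappa$-controlled.

*Step 5: case (b).* For $i\ne j$, we have $\sum_k\tilde c_k^2\le1$ in (8), so
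$$\gamma_{ij}[u_i,u_j]^2\le\rho_{ij}^2\sum_{k\ge1}(1-\delta)^{2k-2}\frac{(k+1)c_{k+1}^2}{1-t}.$$
By Lemma 1(iii), the sum has potential at most $1/\delta$. For $i=j$,
$$\gamma_{ii}[u_i,u_i]=\tfrac12(Pu_i^2)'-(Pu_i)(Pu_i)' .$$
By Lemma 1(iii) with $k=1$, the squares of $(Pu_i^2)'$ and $(Pu_i)'$ have potential at most $1$. The family is thus $C\kappa$-controlled.

*Step 6: case (c).* Write $f_i=v_i^l+u_i^l$ as in Property 1 with $h=2^{-l}$, and set
$$d_i^l=v_i^{l+1}-v_i^l=u_i^l-u_i^{l+1},\qquad\mu_i=\sum_{l=0}^L\Big(2^l(u_i^l)^2+2^{-l}\big((v_i^l)'\big)^2\Big).$$
The function $\mu_i$ has integral at most $2\kappa$ on unit intervals. Since $v_i^0$ is $3$-Lipschitz, (9) shows that $\gamma_{ij}[f_i,f_j]-\gamma_{ij}[u_i^0,u_j^0]$ is $C$-controlled. Next,
$$\gamma_{ij}[u_i^0,u_j^0]-\gamma_{ij}[u_i^L,u_j^L]=\sum_{l<L}\Big(\gamma_{ij}[d_i^l,u_j^l]+\gamma_{ij}[u_i^{l+1},d_j^l]\Big).$$
Apply (9) with the derivative placed on $d^l$, then Cauchy–Schwarz in $l$ with weights $2^{\pm l}$. The square of this sum is at most
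$$C\rho_{ij}^2\,P\mu_i(y)\,P\mu_j(y')\le C\rho_{ij}^2\,\frac\kappa r\,P_{2r^2}\mu_i(y).$$
By Lemma 1(ii), this family is $C\kappa$-controlled.

We are left with $\gamma_{ij}[u_i^L,u_j^L]$. The pairs with $|\rho_{ij}|\le1/2$ form a $C$-controlled family, by Step 5. The other pairs contribute $\mathcal R(A',u^L)$, where $A'_{ij}=A_{ij}1_{\{|\rho_{ij}|>1/2\}}$. By (6), we have $\sum_j|A'_{ij}|\le2\sqrt\lambda\|A_i\|$. Thus $\|A'\|\le2\sqrt\lambda\|A\|$, and clearly $\|A'\|_F\le\|A\|_F$.

Let $\tilde x_i=u_i^L(Z_i)-\mathbb Eu_i^L(Z_i)$. Applying (5) to $A'$ and the functions $u_i^L/3$ gives
$$\begin{aligned}|\mathcal R(A',u^L)|&\le C\Delta+|\mathbb E_\nu\tilde x^{\mathsf T}A'\tilde x|+|\mathbb E\tilde x^{\mathsf T}A'\tilde x|\\&\le C\Delta+2\sqrt\lambda\sum_i\|A_i\|\big(\mathbb E_\nu\tilde x_i^2+\mathbb E\tilde x_i^2\big).\end{aligned}$$
By (1) and Property 1, $\mathbb E\tilde x_i^2\le3\omega(2^{-L})^2\le6\kappa/\sqrt p$. Since $|\tilde x_i|\le6$, Pinsker's inequality and Theorem 1(ii) give $\mathbb E_\nu\tilde x_i^2\le\mathbb E\tilde x_i^2+C\sqrt{e_i}$. The last term of the display is therefore at most
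$$C\sqrt\lambda\,\|A\|_F\big(\kappa+\sqrt{\lambda H}\big)\le C\kappa\Delta,$$
because $H\ge1/2$. Together with (5) and (7), this proves (2) in all three cases. □

### 3.2. Lipschitz observations and sharp thresholds

We now turn to the observations through which concentration is defined in [1].

**Theorem 3.** *For every $1$-Lipschitz $\phi:\mathbb R^p\to\mathbb R$,*
$$\operatorname{Var}\phi(x)\le C\lambda\,p\,\omega(p^{-1/2})^2 .$$

*Proof.* We may take $\phi$ smooth and absorb the centering of $x$ into it. Write $f_i=v_i+u_i$ as in Property 1 with $h=p^{-1/2}$. By (1), $\sum_i\mathbb Eu_i(Z_i)^2\le3p\,\omega(h)^2$. It thus suffices to treat $F=\phi(v_1(Z_1),\dots,v_p(Z_p))$.

Realize $s$ as the endpoint of a Brownian motion, with conditional expectations $\mathbb E_t$. The Clark–Ocone formula gives $\operatorname{Var}F=\int_0^1\mathbb E\|\mathbb E_t\nabla F\|^2dt$, where $\nabla F=\sum_i\partial_i\phi\;v_i'(Z_i)\,w_i$. By Cauchy–Schwarz and (1),
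$$\|\mathbb E_t\nabla F\|^2\le\lambda\sum_i\mathbb E_t[(\partial_i\phi)^2]\;\mathbb E_t[v_i'(Z_i)^2]\le\frac{3\lambda\,\omega(h)^2}{h^2\sqrt{1-t}}.$$
Integration in $t$ completes the proof. □

To state the converses, fix an admissible $\sigma$. Let $Z$ range over the Gaussian vectors of $\mathbb R^p$ with arbitrary mean, variances at least $1$ and covariance norm at most $2$. With $x=\sigma(Z)-\mathbb E\sigma(Z)$, define
$$\kappa_{\rm Lip}(p)\equiv\sup_Z\ \sup_{\phi\ 1\text{-Lipschitz}}\operatorname{sd}\phi(x),\qquad\kappa_{\rm quad}(p)\equiv\sup_Z\ \sup_{\|A\|_F\le1}\operatorname{sd}(x^{\mathsf T}Ax).$$
Constants implicit in $O$ and $\asymp$ may now depend on $\sigma$ and $\alpha$.

**Theorem 4.** *(i) For $0<\alpha\le1$, $\kappa_{\rm Lip}(p)=O(p^{(1-\alpha)/2})$ if and only if $\omega_\sigma(h)=O(h^\alpha)$. This remains true if $\phi$ is required to be convex.*

*(ii) For $0<\alpha<\frac12$, $\kappa_{\rm quad}(p)=O(p^{1/2-\alpha})$ if and only if $\omega_\sigma(h)=O(h^\alpha)$.*

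*(iii) If $\omega_\sigma(h)\asymp h^\alpha$, the bounds in (i) and (ii) hold with $\asymp$.*

*(iv) The sequence $\kappa_{\rm quad}$ is bounded if $V(\sigma)<\infty$ or $\int_0^1\omega_\sigma(h)^2h^{-2}dh<\infty$, and only if $\omega_\sigma(h)=O(\sqrt h)$. The last condition implies $\kappa_{\rm quad}(p)=O(\log p)$. This order is attained by the $\frac12$-Hölder function*
$$\sigma_*(y)=\sum_{k\ge1}2^{-k}\cos(4^ky).$$

*Proof.* After standardizing $Z$, we have $\lambda=2$ and $f_i=\sigma(b_i+r_i\,\cdot)$ with $1\le r_i\le\sqrt2$. Then $f_i/\sqrt2$ is admissible, $V(f_i)\le2V(\sigma)$ and $\omega_{f_i}\le C\omega_\sigma$. All the upper bounds follow from Theorems 2 and 3.

*Twin neurons.* Let $p\ge2$, $m=\lfloor p/2\rfloor$, $0<h\le m^{-1/2}$ and $b\in\mathbb R$. With $g_0,\dots,g_m$ independent standard normal variables, set
$$Z_i^\pm=b+g_i\pm hg_0,\qquad i=1,\dots,m, \tag{10}$$
and add one independent coordinate if $p$ is odd. The covariance norm is at most $2$, because
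$$\sum_{i\ge1}\sum_\pm(y_i\pm hy_0)^2=2\sum_{i\ge1}y_i^2+2mh^2y_0^2 .$$
Define
$$S_h=\|\sigma(Z^+)-\sigma(Z^-)\|,\qquad\psi_b(h)^2=\mathbb E\big(\sigma(Z_1^+)-\sigma(Z_1^-)\big)^2=\mathbb ES_h^2/m .$$
The vectors $\sigma(Z^+)$ and $\sigma(Z^-)$ have the same mean. Hence $S_h$ is a convex $\sqrt2$-Lipschitz function of $x$, and $S_h^2=x^{\mathsf T}Ax$ with $\|A\|_F=2\sqrt m$.

For $0<\varepsilon<1$, the law of $\varepsilon g_0$ has density at most $1/\varepsilon$ with respect to that of $g_0$. Thus $|\mathbb ES_{\varepsilon h}^j-\mathbb ES_h^j|\le\varepsilon^{-1}\operatorname{sd}(S_h^j)$ for $j=1,2$. Using also $(\mathbb ES_h^2)^{1/2}\le\mathbb ES_h+\operatorname{sd}S_h$, we obtain
$$\psi_b(h)-\psi_b(\varepsilon h)\le\frac{3\kappa_{\rm Lip}(p)}{\varepsilon\sqrt m},\qquad\psi_b(h)^2-\psi_b(\varepsilon h)^2\le\frac{2\kappa_{\rm quad}(p)}{\varepsilon\sqrt m}. \tag{11}$$
The first inequality only uses convex observations.

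*Comparison with the modulus.* We claim that
$$c\,\omega_\sigma(h)\le\sup_b\psi_b(h)\le C\omega_\sigma(h),\qquad0<h\le1. \tag{12}$$
For the upper bound, condition on $g_0$ and use (1) and subadditivity. This gives $\psi_b(h)^2\le3\,\mathbb E(1+2|g_0|)^2\,\omega_\sigma(h)^2$.

For the lower bound, let $0\le\tau\le h$. Insert $\sigma(y+\eta)$ between $\sigma(y+\tau)$ and $\sigma(y)$, and average over $\eta\in[0,h]$. This gives
$$\omega_\sigma(h)^2\le\frac4h\sup_b\int_{-h}^h\int_b^{b+1}|\sigma(y+\eta)-\sigma(y)|^2dy\,d\eta .$$
The pair $(Z_1^-,Z_1^+-Z_1^-)$ has density at least $c/h$ on $[b,b+1]\times[-h,h]$, which proves (12).

*Necessity.* Take $m=4^k$, $h=2^{-k}$ and $\varepsilon=\frac12$ in (11). Uniformly in $b$, the bound on $\kappa_{\rm Lip}$ in (i) gives
$$\psi_b(2^{-k})-\psi_b(2^{-k-1})\le O(2^{-k\alpha}).$$
Likewise, the bound $\kappa_{\rm quad}(p)=O(p^{1/2-\alpha})$, with $0<\alpha\le\frac12$, gives
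$$\psi_b(2^{-k})^2-\psi_b(2^{-k-1})^2\le O(4^{-k\alpha}).$$
For fixed $b$, $\psi_b(h)\to0$ as $h\to0$, by continuity of translations in $L^2_{\rm loc}$ and dominated convergence. Summing over $k$ and using (12), we get $\omega_\sigma(h)=O(h^\alpha)$ in both cases. This proves (i), (ii) and the necessary condition in (iv).

For (iii), take $h=m^{-1/2}$ and choose $b$ with $\psi_b(h)\ge c\,\omega_\sigma(h)$. By (12), there is an $\varepsilon$ independent of $p$ for which $\psi_b(\varepsilon h)\le\psi_b(h)/2$. Then (11) gives both lower bounds.

*The logarithm.* Let $h=m^{-1/2}$ and $\tau=2\pi/3$, so that $4^k\tau\equiv\tau$ modulo $2\pi$. Take (10) with $b=0$ and add $\tau$ to each $Z_i^+$. Let $x^\pm$ be the centered versions of $\sigma_*(Z^\pm)$. The form $U=\sum_ix_i^+x_i^-$ has a matrix of Frobenius norm $\sqrt m$. Expanding products of cosines gives $\mathbb E[U\mid g_0]=m\,\Gamma(hg_0)$, where
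$$\Gamma(\eta)=\frac12\sum_{k\ge1}4^{-k}\cos(\tau+2\cdot4^k\eta)+\Gamma_0(\eta).$$
Each nonconstant term of $\Gamma_0$ carries a factor $e^{-16^k/2}$, or a factor $e^{-(4^k\pm4^l)^2/2}$ with $4^k\pm4^l\ne0$. Hence $\Gamma_0$ is $C$-Lipschitz, and
$$\operatorname{sd}U\ge|\mathbb Eg_0U|\ge mh\Big(\sin\tau\sum_{k\ge1}e^{-2\cdot16^kh^2}-C\Big)\ge c\sqrt m\log m$$
for large $m$. □

### 3.3. Sample covariance matrix of quantized features

We return to the setting of Section 2.2. Let $X\in\mathbb R^{p\times n}$ have independent columns distributed as $x$, and let $C_X=\frac1nXX^{\mathsf T}$. Write $\xi\prec t_n$ if $\mathbb P(|\xi|>n^\varepsilon t_n)=O(n^{-k})$ for all $\varepsilon,k>0$.

**Corollary 1.** *Assume that $p\asymp n$, $\lambda=O(1)$, $\operatorname{tr}\Sigma\asymp p$ and $\Sigma$ is invertible. Assume also that $\kappa=n^{o(1)}$ in one of the cases of Theorem 2. Let $a,b$ be deterministic unit vectors.*

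*(i) For fixed $z>0$, let $\bar Q=\big(\frac\Sigma{1+d}+zI_p\big)^{-1}$, where $d\ge0$ solves $d=\frac1n\operatorname{tr}\Sigma\bar Q$. Then*
$$a^{\mathsf T}\big((C_X+zI_p)^{-1}-\bar Q\big)b\prec n^{-1/2}.$$

*(ii) For $\Im z>0$, let $\tilde m$ be the solution with $\Im\tilde m>0$ of $z=-\frac1{\tilde m}+\frac1n\operatorname{tr}\Sigma(I_p+\tilde m\Sigma)^{-1}$. Uniformly on any regular spectral domain in the sense of [5, Def. 2.2],*
$$a^{\mathsf T}\big((C_X-zI_p)^{-1}+(zI_p+z\tilde m\Sigma)^{-1}\big)b\prec\sqrt{\frac{\Im\tilde m}{n\Im z}}+\frac1{n\Im z}.$$

*Proof.* By [4, Th. 2.10] and [5, Th. 2.4], these two conclusions hold for independent centered columns with $p\asymp n$ under the following conditions:

- $\Sigma$ is positive definite, has bounded norm, and has a fixed proportion of its eigenvalues bounded away from zero;
- every moment of $\|x\|$ is polynomially bounded in $n$;
- $x^{\mathsf T}Ax-\operatorname{tr}A\Sigma\prec\|A\|_F$, uniformly over complex matrices $A$.

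Inequality (4) extends to all admissible $f_i$ by Fatou's lemma, and it bounds both $\|\Sigma\|$ and the moments. The proportion of eigenvalues then follows from $\operatorname{tr}\Sigma\asymp p$. The last condition is Theorem 2 applied to the real and imaginary parts of $A$. □

Part (i) extends the deterministic equivalent of [1], for one centered class and up to a factor $n^\varepsilon$, to discontinuous activations. For $x=\operatorname{sign}(Z)$, the matrix $\Sigma=(\frac2\pi\arcsin\rho_{ij})$ is a positive combination of the odd Hadamard powers of $R$. It has trace $p$, and it is invertible whenever $|\rho_{ij}|<1$ for $i\ne j$. The corollary therefore applies to binary features for every deterministic weight matrix with unit rows, bounded norm and no two proportional rows.

### 3.4. Discussion of the results

The following table gives the worst-case standard deviations of normalized observations, as obtained from (4) and Theorem 4.

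| Activation | Linear | Quadratic | Lipschitz |
|---|---|---|---|
| $\omega_\sigma\asymp h$ (ReLU, erf) | $1$ | $1$ | $1$ |
| $\omega_\sigma\asymp h^\alpha$, $\frac12<\alpha<1$ | $1$ | $1$ | $p^{(1-\alpha)/2}$ |
| sign, step, rounding | $1$ | $1$ | $p^{1/4}$ |
| $\sigma_*$ | $1$ | $\log p$ | $O(p^{1/4})$ |
| $\omega_\sigma\asymp h^\alpha$, $0<\alpha<\frac12$ | $1$ | $p^{1/2-\alpha}$ | $p^{(1-\alpha)/2}$ |

Binary features thus satisfy the Hanson–Wright inequality while lying outside the concentration framework, even in its convex version. Continuity is not the relevant property: the sign function has bounded $\kappa_{\rm quad}$, and the continuous function $\sigma_*$ does not. Both have half a derivative, so the smoothness exponent cannot decide boundedness at the threshold itself. We do not give a necessary and sufficient condition there.

By Theorem 2(b), nearly collinear pairs such as (10) are the only obstruction for quadratic forms. The factor $\delta^{-1/2}$ is optimal. Indeed, take $b=0$, $h=m^{-1/2}$ and $\sigma(y)=\cos(y/h)$ in (10). Then $\delta\asymp1/m$, while
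$$\mathbb E[S_h^2\mid g_0]=2m(1-e^{-2m})\sin^2g_0$$
fluctuates at scale $\sqrt m\,\|A\|_F$. In the extreme learning machines of [2], the weights are Gaussian and the $w_i$ play the role of deterministic data points. Case (b) then says that any bounded activation may be used on a dataset with a Gram matrix of bounded norm and no near-duplicates, up to sign.

Finally, Gaussian inputs cannot be replaced by arbitrary concentrated ones. The vector with entries $s_i=\max(g_i,0)+g_0/\sqrt q$ is a $2$-Lipschitz image of a Gaussian vector. Yet $\frac1q\sum_i\operatorname{sign}(s_i)$ tends to $1_{\{g_0>0\}}$, so even linear observations of its signs are not concentrated.

## 4. REFERENCES

[1] C. Louart and R. Couillet, "A random matrix and concentration inequalities framework for neural networks analysis," in *IEEE International Conference on Acoustics, Speech and Signal Processing*, 2018.

[2] C. Louart, Z. Liao, and R. Couillet, "A random matrix approach to neural networks," *Annals of Applied Probability*, vol. 28, 2018.

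[3] Z. Bai and W. Zhou, "Large sample covariance matrices without independence structures in columns," *Statistica Sinica*, vol. 18, 2008.

[4] Z. Fan, R. Ma, E. Paquette, and Z. Wang, "Anisotropic local law for non-separable sample covariance matrices," arXiv:2602.17960, 2026.

[5] R. Ma and T. Misiakiewicz, "The anisotropic local law for sample covariance matrices under quadratic-form concentration," arXiv:2609.09440, 2026.

[6] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-gaussian concentration," *Electronic Communications in Probability*, vol. 18, 2013.

[7] R. Adamczak, "A note on the Hanson–Wright inequality for random vectors with dependencies," *Electronic Communications in Probability*, vol. 20, 2015.

[8] R. F. Barber and M. Kolar, "ROCKET: Robust confidence intervals via Kendall's tau for transelliptical graphical models," *Annals of Statistics*, vol. 46, 2018.

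[9] G. Zou and R. Vershynin, "On the subgaussianity of quantized linear maps: An AI-assisted note," arXiv:2605.27563, 2026.

[10] W.-K. Chen, N. Dafnis, and G. Paouris, "Improved Hölder and reverse Hölder inequalities for Gaussian random vectors," *Advances in Mathematics*, vol. 280, 2015.

[11] H. Föllmer, "An entropy approach to the time reversal of diffusion processes," in *Stochastic Differential Systems*. Springer, 1985.

[12] J. Lehec, "Representation formula for the entropy and functional inequalities," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, vol. 49, 2013.

[13] R. Z. Khas'minskii, "On positive solutions of the equation $\mathfrak Au+Vu=0$," *Theory of Probability and its Applications*, vol. 4, 1959.

[14] N. Kazamaki, *Continuous Exponential Martingales and BMO*. Springer, 1994.

[15] D. Hsu, S. M. Kakade, and T. Zhang, "A tail inequality for quadratic forms of subgaussian random vectors," *Electronic Communications in Probability*, vol. 17, 2012.
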